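# Sharp Generalization Bounds for Learned Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

How many sample queries does it take to learn a nearest neighbor data structure? For the cell structures of locality sensitive hashing, with $d$ projections and $B$ bins per projection, Cayton and Dasgupta bounded the generalization error by $O(\sqrt{dB\log(m+n)/m})$, given $m$ queries and $n$ database points. We determine the worst-case rates up to constant factors: $\Theta(\sqrt{dB\log(2d)/m})$ for the miss rate and $\Theta(\sqrt{d/m})$ for the fraction of the database examined. We do the same when the projections are learned. We then show that a learner need not pay for the bins at all. For the objective $\text{miss}+\lambda\,\text{size}$, order $\lambda d/\alpha^2$ queries are necessary and sufficient, up to logarithmic factors, to come within $\alpha$ of the best structure with any number of bins. The upper bound extends to tree partitions of any depth.

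## 1 Introduction

A nearest neighbor (NN) data structure should compare a query with few database points and rarely overlook the closest ones. Cayton and Dasgupta [1] proposed fitting the structure to a sample of queries, and they bounded the gap between its performance on the sample and on future queries.

Their central result concerns the rectilinear cell structures (RCSs) of locality sensitive hashing. It has the form $O(\sqrt{V/m})$. The table compares their values of $V$ with the optimal ones, which we establish here.

| directions | quantity | [1, Theorems 3 and 4] | this paper |
| --- | --- | --- | --- |
| fixed | miss | $dB\log(m+n)$ | $\Theta(dB\log 2d)$ |
| fixed | size | $dB\log(m+n)$ | $\Theta(d)$ |
| learned, in $\mathbb R^D$ | miss | $d(D+B)\log(m+n)$ | $\Theta(dD\log(dB)+dB\log 2d)$ |
| learned, in $\mathbb R^D$ | size | $d(D+B)\log(m+n)$ | $\Theta(dD\log 2d)$ |

The lower bounds hold for any linearly independent fixed directions, and for learned directions whenever $D\ge4$. In particular, no uniform bound on the miss rate can avoid growing with $B$. This leaves a question:

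> Can a learner compete with all structures in the class, however many cells they have?

It can. For the objective $\text{miss}+\lambda\,\text{size}$ with $\lambda\ge1$, the bound of [1] gives excess cost $O(\lambda\sqrt{dB\log(m+n)/m})$. We obtain $O(\gamma\log(1/\gamma))$, where $\gamma=\sqrt{\lambda d\log m/m}$, whenever the optimal cost is bounded. Neither $B$ nor $n$ appears. If the optimal cost is $O(\gamma)$, the excess is $O(\gamma)$, and for large $m$ no learner does better.

We also treat KD-trees, for which the bound of [1] is exponential in the depth. For exact search with backtracking, we show that the number of queries needed is essentially linear in the depth. Without backtracking, a slightly more general tree competes with KD-trees of every depth.

## 2 Related work

Work on adapting a search structure to its queries is partly algorithmic and partly statistical. On the algorithmic side, Maneewongvatana and Mount [2] chose KD-tree splits from training queries. Later methods use graph partitioning [3] or multilabel classification [4]. Khanna, Padaki and Waingarten [5] give a polynomial-time learner for Gaussian-like data on which a perfect halfspace tree exists.

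On the statistical side, the closest work is [1], and we know of no later improvement stated for its classes. Fotakis, Kalavas and Psarros [6] learn partition trees for range searching from a sample that grows linearly with $n$. Ives et al. [7] fix the routing of queries and learn where to store copies of points. Their bounds grow with the number of lists or of copies, and they too find that search cost generalizes faster than recall.

General tools for parameterized algorithms [8, 9] also apply. For a single neighbor and fixed directions they already remove $n$ from the bound on the miss rate, giving $V=O(dB\log(dB))$. This is not the optimal order, and such bounds say nothing when $B$ is unlimited.

Several of our ingredients are borrowed. The behavior of uniform deviations under averaging is standard, as is chaining [10]. Lemma 4 uses offset symmetrization, as in [11]. Box trees are a variant of the box-decomposition trees of [12], and Lemma 1 is a tree clustering argument in the style of [13]. Logarithmic factors in the VC dimension of unions were exhibited in [14], and we use the theorem of Csikós, Kupavskii and Mustafa [15] on halfspaces. Our construction for fixed directions shatters small groups of points and matches groups to coordinates. A similar idea was used for boxes on the torus [16].

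## 3 Learning framework

We use the framework of [1], with Euclidean distance. The database is a set $X\subset\mathbb R^D$ of $n$ points. A data structure $f$ assigns to each query $q$ the set $f(q)\subseteq X$ of points that it examines. Let $\nu_1(q),\dots,\nu_k(q)$ be the $k$ nearest neighbors of $q$, with ties broken by a fixed order on $X$. The two quantities of interest are

$$\text{size}_f(q)=\frac1n\sum_{x\in X}\mathbf 1[x\in f(q)],\qquad \text{miss}_f(q)=\frac1k\sum_{\ell=1}^k\mathbf 1[\nu_\ell(q)\notin f(q)].\tag{1}$$

For approximate search, $\epsilon\text{miss}_f(q)$ indicates that $f(q)$ has no point within distance $(1+\epsilon)\|q-\nu_1(q)\|$ of $q$. Given $\lambda\ge1$, put

$$\text{cost}_f=\text{miss}_f+\lambda\,\text{size}_f.$$

A partition of $\mathbb R^D$ into cells is a data structure: $f(q)$ consists of the database points in the cell of $q$.

The sample queries $q_1,\dots,q_m$ are independent draws from an unknown distribution $P$. We write $Pg$ for the expectation of a function $g$ and $P_mg$ for its sample average. For a class $\mathcal G$, let

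$$\operatorname{dev}(\mathcal G)=\sup_{g\in\mathcal G}|Pg-P_mg|.$$

Logarithms are natural, and $[s]=\{1,\dots,s\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 4 Learning algorithms

Our learner relies on the fact that a complicated partition can be simplified without adding misses.

For real $r\ge1$, call $f'$ an *$r$-pruning* of a partition $f$ if every cell of $f'$ is either a cell of $f$, or a union of cells of $f$ that together hold at most $n/r$ database points. Then for every $q$,

$$\text{miss}_{f'}(q)\le\text{miss}_f(q),\qquad \text{size}_{f'}(q)\le\text{size}_f(q)+1/r.\tag{2}$$

### 4.1 KD-trees

A KD-tree splits space recursively by tests $q_i\le\tau$ on single coordinates. To prune long paths we enlarge this class.

A *box* is a product of $D$ intervals, possibly unbounded. A *box tree* is a finite rooted tree in which every node carries a box and has at most two children. The root carries $\mathbb R^D$, and the boxes of a node's children are disjoint subsets of its own box. The cell of a node is its box minus the boxes of its children. A KD-tree is a box tree whose internal nodes have empty cells.

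**Lemma 1.** *Every box tree has an $r$-pruning that is a box tree with at most $6r$ nodes.*

*Proof.* Process the nodes from the leaves upward. Mark a node if its cell, together with the cells of the unmarked descendants joined to it through unmarked nodes, holds more than $n/r$ database points. Different marked nodes are charged disjoint sets of points, so fewer than $r$ nodes are marked. Every connected set of unmarked nodes holds at most $n/r$ points, since its top node was not marked.

Let $S$ consist of the marked nodes, their lowest common ancestors, and the root. Then $|S|\le2r$. Keep the nodes of $S$ and their children, at most $6r$ nodes in all.

The kept set is closed under lowest common ancestors. Indeed, $S$ is closed, and replacing either or both of two incomparable nodes by their parents does not change their lowest common ancestor. Hence attaching each kept node to its nearest kept proper ancestor gives a box tree.

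Nodes of $S$ retain their cells. The new cell of any other kept node is the union of the old cells of a connected set of unmarked nodes. $\square$

### 4.2 Locality sensitive hashing

The hashing scheme of [17] projects the data and bins each projection. Following [1], an RCS with directions $u_1,\dots,u_d\in\mathbb R^D$ divides the real line into at most $B$ intervals, called bins, for each direction. Two points share a cell if their inner products with $u_j$ share a bin for every $j$. The directions need not be distinct. We write $B=\infty$ when any finite number of bins is allowed.

**Lemma 2.** *Every RCS has an $r$-pruning, obtained by deleting boundaries, with at most $2r$ boundaries per direction.*

*Proof.* In each direction, repeatedly merge two adjacent bins that together hold at most $n/r$ database points. At the end every adjacent pair holds more than $n/r$ points. The number $B'$ of remaining bins therefore satisfies $\lfloor B'/2\rfloor<r$, so $B'-1<2r$. A new cell that is not an old cell lies within a merged bin in some direction, and so holds at most $n/r$ points. $\square$

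**Learning method**

We consider three classes $\mathcal F$. Each has a dimension parameter $v$ and nested subclasses $\mathcal F_r$.

| | $\mathcal F$ | $\mathcal F_r$ | $v$ |
| --- | --- | --- | --- |
| (a) | RCSs with $d$ fixed directions, $2\le B\le\infty$ | at most $2r$ boundaries per direction | $d$ |
| (b) | RCSs with $d$ learned directions, $2\le B\le\infty$ | at most $2r$ boundaries per direction | $dD$ |
| (c) | all box trees | at most $6r$ nodes | $D$ |

By the lemmas, every member of $\mathcal F$ has an $r$-pruning in $\mathcal F_r$.

**procedure** LEARN$(q_1,\dots,q_m;\lambda,\delta)$

1. Set $\gamma=\sqrt{\lambda\,(v\log(2m)+\log(1/\delta))/m}$.
2. Return any minimizer $\hat f$ of $P_m\text{cost}_f$ over $\mathcal F_{\lambda/\gamma}$.

Our concern is the number of queries this rule needs. We do not claim that the minimization can be done efficiently in general.

## 5 Generalization theory

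Why should the database size matter to generalization? It enters the bounds of [1] because the entire database is partitioned along with the sample. We instead treat the terms of (1) one at a time.

Call $\mathcal G$ a *mixture* of classes $\mathcal G_1,\dots,\mathcal G_s$ of $\{0,1\}$-valued functions if each $g\in\mathcal G$ equals $\frac1s\sum_i g_i$ for some $g_i\in\mathcal G_i$. We call the $\mathcal G_i$ its *components*. By (1), the size functions form a mixture with one component for each $x\in X$. The miss functions form a mixture with one component for each $\ell\in[k]$.

We start from the classical VC bound [10, Section 3].

**Theorem 3.** *A class $\mathcal G$ of $\{0,1\}$-valued functions with VC dimension at most $V$ satisfies $\mathbb E\operatorname{dev}(\mathcal G)\le C\sqrt{V/m}$.*

The deviation of a mixture is at most the average deviation of its components. Suppose every component has VC dimension $O(V)$. Then Theorem 3 and the bounded differences inequality give, with probability at least $1-\delta$,

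$$\operatorname{dev}(\mathcal G)\le C\sqrt{\frac Vm}+\sqrt{\frac{\log(1/\delta)}{2m}}.\tag{3}$$

We also need a relative form.

**Lemma 4.** *Let $\mathcal G$ be a mixture whose components each have at most $N$ restrictions to any $2m$ queries. Fix $\theta\in(0,1/2]$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

$$|Pg-P_mg|\le4\theta\min(Pg,P_mg)+\frac{\log(2N/\delta)}{\theta m}.$$

*Proof.* Let $Z=\sup_g[Pg-P_mg-\theta(Pg+P_mg)]$. First take the supremum over one component. Introduce a second sample $q_1',\dots,q_m'$ and independent random signs $\sigma_i$. By Jensen's inequality and symmetry,

$$\mathbb Ee^{2\theta mZ}\le\mathbb E\sup_g\exp\Big(\sum_i\big[2\theta\sigma_i(g(q_i')-g(q_i))-2\theta^2(g(q_i')+g(q_i))\big]\Big).$$

Condition on the two samples and bound the supremum by a sum of at most $N$ terms. Each term has expectation at most 1, because $\mathbb Ee^{2\theta\sigma y}\le e^{2\theta^2y^2}$ and $(g(q')-g(q))^2\le g(q')+g(q)$. Thus $\mathbb Ee^{2\theta mZ}\le N$.

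For the mixture, $Z$ is at most the average of the components' values, so the same bound holds by convexity. The argument also applies with $Pg-P_mg$ replaced by its negative. By Markov's inequality, with probability at least $1-\delta$,

$$|Pg-P_mg|\le\theta(Pg+P_mg)+\frac{\log(2N/\delta)}{2\theta m}\quad\text{for all }g.$$

Substitute $Pg+P_mg=2\min(Pg,P_mg)+|Pg-P_mg|$ and rearrange. $\square$

### 5.1 Uniform convergence

Put $\Psi(M,p)=(e(1+M/p))^p$. This bounds $\binom{M+p}{p}$. By Sauer's lemma it also bounds the number of sign patterns (positive or nonpositive) of $M$ linear forms in $p$ variables. We will use the elementary fact that, for $a\ge2$, the inequality $2^y\le e(1+ay)$ implies $y\le C\log a$.

**Theorem 5.** *Fix directions $u_1,\dots,u_d$ and $2\le B<\infty$, and consider all RCSs with these parameters. For every database, every $k$ and every query distribution, (3) holds for the miss functions with $V=dB\log(2d)$, and for the size functions with $V=d$.*

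*Proof.* Let $b=B-1$, and suppose the $\ell$th miss component shatters $t$ queries. Its values depend only on how these queries and their $\ell$th neighbors are binned. A boundary is specified by how many of these $2t$ points lie to its left. Each direction therefore offers at most $\binom{2t+b}{b}$ choices, so $2^t\le\Psi(2t,b)^d$. With $y=t/(db)$ this reads $2^y\le e(1+2dy)$. Hence $t\le CdB\log(2d)$.

The size component for $x$ consists of indicators of the cell containing $x$. After projection this cell is a box in $\mathbb R^d$, and boxes have VC dimension $2d$. $\square$

Size thus generalizes as well as a single cell does. This remains true when the directions are learned.

**Theorem 6.** *In the setting of Theorem 5, let the directions range over all of $\mathbb R^D$. Then (3) holds for the miss functions with $V=dD\log(dB)+dB\log(2d)$, and for the size functions with $V=dD\log(2d)$.*

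*Proof.* Suppose a miss component shatters $t$ queries, and consider the same $2t$ points as before.

If $b\le D$, count directions and boundaries together. The binning along one direction is determined by the signs of $2tb$ forms $u\cdot z-\tau_l$ in $D+b$ variables. So $2^t\le\Psi(2tb,D+b)^d$. With $y=t/(d(D+b))$ we get $2^y\le e(1+2dby)$, and hence $t\le CdD\log(dB)$.

If $b>D$, count them separately. The order of the projections, including ties, is determined by the signs of at most $4t^2$ forms $u\cdot(z-z')$. So $2^t\le(\Psi(4t^2,D)\,\Psi(2t,b))^d$. Put $y=t/(db)$, which we may assume is at least 1. Taking logarithms gives

$$y\le C\big[(D/b)\log(dB)+\log(2d)+\log y\big].$$

Absorbing the last term into the left side proves the claim for miss.

A cell is an intersection of at most $2d$ halfspaces. If a size component shatters $t$ queries, then $2^t\le\Psi(t,D+1)^{2d}$. With $y=t/(2d(D+1))$ we again have $2^y\le e(1+2dy)$. $\square$

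KD-trees are usually searched with backtracking. At a split $q_i\le\tau$, the search first explores the child on the query's side. It then explores the other child if $|q_i-\tau|$ is smaller than the best distance found so far. This always finds a nearest point, so only size is at issue. Here $f(q)$ is the set of database points in the visited leaves.

**Theorem 7.** *Consider all KD-trees of depth at most $\eta$, searched with backtracking. Fix $\theta\in(0,1/2]$. With probability at least $1-\delta$, every such tree satisfies*

$$|P\,\text{size}_f-P_m\text{size}_f|\le4\theta\,P_m\text{size}_f+\frac{\eta\log(31Dmn)+\log(2/\delta)}{\theta m}.$$

*Proof.* We claim that the event $x\in f(q)$ depends on the tree only through the path from the root to the leaf of $x$.

Order the leaves as the search for $q$ would meet them if it skipped nothing. A skipped subtree contains no point closer than the best distance at the time it is skipped. So at every moment, the best distance equals the distance from $q$ to the database points in all earlier leaves, visited or not.

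Call a node on the path *divergent* if $q$ and $x$ lie on opposite sides of its split. The leaf of $x$ is visited exactly when the backtracking test succeeds at every divergent node. At such a test, the earlier leaves are those of the query-side subtrees of this node and of the divergent nodes above it. The splits on the path determine which database points these subtrees hold. This proves the claim.

Now fix $2m$ queries. A threshold on coordinate $i$ matters only through its position among the numbers $x'_i$, $q_i$ and $q_i\pm\|q-x'\|$, where $x'\in X$ and $q$ is one of the queries. There are at most $7mn$ such numbers, and so at most $15mn$ positions, counting equalities. A step of the path consists of a coordinate, a position and a side, giving at most $30Dmn$ possibilities. Apply Lemma 4 with $N=(31Dmn)^\eta$. $\square$

Optimizing $\theta$ gives error $O(\sqrt{\eta\log(2Dmn)/m})$ at constant confidence. By comparison, the KD-tree bound in [1, Theorem 5], stated there for the miss rate, has $2^\eta$ in place of $\eta$.

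### 5.2 Learning with unlimited bins or depth

Pruning to level $r$ costs $\lambda/r$, while the miss rate on $\mathcal F_r$ has deviation growing like $\sqrt{r/m}$. Balancing the two gives only an $m^{-1/3}$ rate. We do better by using the optimality of $\hat f$: its finer boundaries save little size, so they can cause only few misses on the sample.

**Theorem 8.** *Let $\mathcal F$ be any of the classes (a), (b), (c), and put $\mathrm{OPT}=\inf_{f\in\mathcal F}P\,\text{cost}_f$. Suppose the value $\gamma$ in LEARN is at most $1/2$. For every database, every $k$ and every query distribution, with probability at least $1-\delta$,*

$$P\,\text{cost}_{\hat f}\le\mathrm{OPT}+C\gamma\left(\mathrm{OPT}+\log\Big(2+\frac{\mathrm{OPT}}{\gamma}\Big)\right).$$

*Proof.* **Counting.** The class $\mathcal F_r$ induces at most $\exp(Crv\log2m)$ partitions of any $4m$ points. In case (a) the count is at most $(4m+1)^{2rd}$. In case (b) the orders of the projections contribute a further factor $\Psi(16m^2,D)^d$. In case (c), two points share a cell exactly when they lie in the same boxes, and each of the at most $6r$ boxes picks out one of at most $(4m+1)^{2D}$ subsets.

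Let $\mathcal G_r$ consist of the functions $\text{miss}_f-\text{miss}_{f'}$, where $f,f'\in\mathcal F_r$ and the cells of $f'$ are unions of cells of $f$. This is a mixture with one $\{0,1\}$-valued component for each $\ell\in[k]$. By the count above, Lemma 4 applies to it with $\log N\le Crv\log2m$.

A single cell is a projected box in case (a), an intersection of at most $2d$ halfspaces in case (b), and a box minus at most two boxes in case (c). So Lemma 4 applies to the size functions of all of $\mathcal F$ with $\log N\le Cv\log2m$.

**Three events.** Put $r_i=\lambda/(2^i\gamma)$ for $i\ge0$, so that $\hat f$ minimizes the sample cost over $\mathcal F_{r_0}$. Recall that $v\log2m+\log(1/\delta)=m\gamma^2/\lambda$.

For each $i$ with $r_i\ge1$, apply Lemma 4 to $\mathcal G_{r_i}$ with $\theta=2^{-i-1}$ and failure probability $\delta e^{-r_i}/3$. These probabilities sum to at most $\delta/3$. The additive term in the lemma is at most $C2^ir_i\gamma^2/\lambda=C\gamma$. Hence

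$$Pg\le P_mg+2^{1-i}P_mg+C\gamma\qquad\text{for all such }i\text{ and all }g\in\mathcal G_{r_i}.\tag{4}$$

Next apply the lemma to size, with $\theta=\gamma$ and failure probability $\delta/3$. For all $f\in\mathcal F$,

$$\lambda\,|P\,\text{size}_f-P_m\text{size}_f|\le4\gamma\lambda\min(P\,\text{size}_f,P_m\text{size}_f)+C\gamma.\tag{5}$$

Finally, choose a member of $\mathcal F$ with expected cost at most $\mathrm{OPT}+\gamma$, and let $f^*\in\mathcal F_{r_0}$ be an $r_0$-pruning of it. By (2), $P\,\text{cost}_{f^*}\le\mathrm{OPT}+2\gamma$. Since $f^*$ does not depend on the sample, Hoeffding's inequality gives $P_m\text{miss}_{f^*}\le P\,\text{miss}_{f^*}+C\gamma$, except with probability $\delta/3$.

Assume all three events hold. The last two imply

$$P_m\text{cost}_{\hat f}\le P_m\text{cost}_{f^*}\le(1+4\gamma)\,\mathrm{OPT}+C\gamma.\tag{6}$$

**A chain of prunings.** Let $J\ge0$ be the least integer with $P_m\text{miss}_{\hat f}\le2^{J+1}\gamma$. The miss rate is at most 1, so $2^J\gamma\le1$ and $r_J\ge1$. By (6),

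$$J+1\le C\log(2+\mathrm{OPT}/\gamma).$$

Set $f_0=\hat f$. For $1\le i\le J$, let $f_i\in\mathcal F_{r_i}$ be an $r_i$-pruning of $f_{i-1}$. Let $f_{J+1}$ be the partition with one cell, which misses nothing. Then

$$\text{miss}_{\hat f}=\sum_{i=0}^Jg_i,\qquad g_i=\text{miss}_{f_i}-\text{miss}_{f_{i+1}}\in\mathcal G_{r_i}.$$

Each $f_i$ was available to the learner. So for $i<J$, the optimality of $\hat f$ and (2) give

$$P_mg_i\le P_m(\text{miss}_{\hat f}-\text{miss}_{f_{i+1}})\le\lambda P_m(\text{size}_{f_{i+1}}-\text{size}_{\hat f})\le\sum_{l=1}^{i+1}\frac{\lambda}{r_l}\le2^{i+2}\gamma.$$

The bound $P_mg_J\le2^{J+2}\gamma$ holds by the choice of $J$. Now (4) gives $Pg_i\le P_mg_i+C\gamma$ for every $i\le J$. Summing over $i$ and adding (5),

$$P\,\text{cost}_{\hat f}\le(1+4\gamma)P_m\text{cost}_{\hat f}+C(J+1)\gamma.$$

Substituting (6) and the bound on $J$ completes the proof. $\square$

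If some member of $\mathcal F$ has at most $n/\lambda$ points in every cell, then $\mathrm{OPT}\le2$ and the excess cost is $O(\gamma\log(1/\gamma))$. In case (c), $\mathrm{OPT}$ is at most the cost of every KD-tree searched without backtracking, whatever its depth. The output in that case is a box tree and need not be a KD-tree.

The theorem also holds for $\epsilon\text{miss}$, with $\log(m+n)$ replacing $\log2m$ in $\gamma$. Pruning cannot increase $\epsilon\text{miss}$, so the only change is to count partitions of the queries together with all of $X$.

## 6 Lower bounds

Throughout this section $k=1$.

Suppose a class of $\{0,1\}$-valued functions shatters $V\ge1$ queries, and all its members agree at one further query. Under the uniform distribution on these $V+1$ queries,

$$\mathbb E\operatorname{dev}(\mathcal G)\ge c\min\big(1,\sqrt{V/m}\big).\tag{7}$$

To see this, note that every subset or its complement is realized, so the deviation is the total variation distance between $P$ and $P_m$. The centered count $Y$ of each query has variance $\sigma^2\ge m/(2V+2)$ and fourth moment at most $\sigma^2+3\sigma^4$. Hölder's inequality gives $\mathbb E|Y|\ge\sigma^2/\sqrt{1+3\sigma^2}$, and summing over the queries gives (7). In each application below, a database point serves as the further query.

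### 6.1 Exact neighbors

**Theorem 9.** *For each value of $V$ in Theorems 5 and 6, some database and query distribution satisfy (7) for all $m$. In Theorem 5 the directions may be any linearly independent vectors. In Theorem 6 we assume $D\ge4$.*

*Proof.* It suffices to shatter $cV$ queries in each case.

Call a finite set $Z$ *selectable* if each of its subsets is exactly the set of points of $Z$ lying on the boundary hyperplanes of some RCS in the class. Then the miss functions shatter $|Z|$ queries. Indeed, fix one RCS for each subset, and a vector $w$ parallel to none of their hyperplanes. Use the database $\{z-\xi w:z\in Z\}$ and the queries $z+\xi w$. For small $\xi>0$, the nearest neighbor of $z+\xi w$ is $z-\xi w$. One of the fixed hyperplanes separates these two points exactly when it contains $z$.

Any $B-1$ points with distinct projections on $u_1$ are selectable. This supplies the term $dB\log(2d)$ whenever $d$ is bounded by a constant.

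**Fixed directions.** By linear independence we may prescribe the $d$ projections of each point freely.

For size, take $X=\{0\}$ and queries whose projection vectors are the standard basis vectors $e_1,\dots,e_d$. A boundary at $1/2$ in direction $j$ separates just the $j$th query from $0$. So these $d$ queries are shattered.

For miss, assume $d\ge4$, and let $p=2^s$ be the largest power of two with $p^2\le d$. Label $p^2$ of the directions by pairs $(\alpha,\beta)\in\mathbb F_p^2$. Identify the elements of the field $\mathbb F_p$ with the subsets of $[s]$. Let $\Phi$ be a set of $p(p-1)/2$ polynomials over $\mathbb F_p$ of degree at most 2 with zero constant term.

Assign distinct positive numbers $\tau_{l,\phi}$ to the pairs $(l,\phi)\in[B-1]\times\Phi$. For each such pair and each $a\in[s]$, create a point $z_{l,\phi,a}$. Its projection on direction $(\alpha,\beta)$ is $\tau_{l,\phi}$ if $a$ belongs to the set $\beta-\phi(\alpha)$. Otherwise the projection is a negative number used by no other point.

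A subset of these points is described by sets $A_{l,\phi}\subseteq[s]$. The boundary at $\tau_{l,\phi}$ in direction $(\alpha,\beta)$ contains exactly the points $z_{l,\phi,a}$ with $a\in A_{l,\phi}$, provided that $(\alpha,\beta)$ lies on the graph of $\phi+A_{l,\phi}$.

Fix $l$. These graphs have $p$ elements each and meet pairwise in at most two. By Cauchy–Schwarz, any $t\le p(p-1)/2$ of them cover at least

$$\frac{(tp)^2}{tp+2t(t-1)}\ge t$$

directions. Hall's theorem therefore assigns distinct suitable directions to all $\phi\in\Phi$. Doing this for every $l$ uses at most $B-1$ boundaries per direction. We have found a selectable set of size $(B-1)\,s\,p(p-1)/2\ge c\,dB\log(2d)$.

**Learned directions.** We shatter, in turn, sets of order $dD\log(2d)$, $dD\log B$ and $dB\log(2d)$. The first construction works for both size and miss. The largest of the three gives the claim for miss.

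For $D\ge4$, intersections of $s$ halfspaces in $\mathbb R^D$ shatter at least $cDs\log(2s)$ points [15, Theorem 1], and of course at least $D+1$ points. Make one of these points the database and the others queries. Any subset of the queries is then exactly the set separated from the database point by some $s$ hyperplanes. Call this configuration an *$s$-gadget*. Taking $s=d$ gives the first construction.

For the second, let $s$ be largest with $s2^{s-1}\le B-1$, so $s\ge c\log B$. List the subsets of $[s]$ as $A_1,\dots,A_{2^s}$. Use the $s2^{s-1}$ boundaries

$$\{a(s+1)^h:h\in[2^s],\ a\in A_h\}$$

and the $sD$ points $ae_i\in\mathbb R^D$, where $a\in[s]$ and $i\in[D]$. The numbers $a(s+1)^h$ are distinct for distinct pairs $(a,h)$. So along the direction whose $i$th coordinate is $(s+1)^{h_i}$, the point $ae_i$ lies on a boundary exactly when $a\in A_{h_i}$. One direction thus makes $sD$ points selectable. Take $d$ translates, spaced far apart along a vector parallel to none of the finitely many hyperplanes used, and devote one direction to each. Their union is selectable.

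For the third, take an $s$-gadget in $\mathbb R^4\subseteq\mathbb R^D$. By the size bound in the proof of Theorem 6, it has $O(s^2)$ points. Halfspaces cut out at most $Cs^{10}$ subsets of it, so a fixed list of that many hyperplanes suffices for all its separations. For $d$ above a constant, choose $s=\lfloor cd^{1/10}\rfloor\ge1$ so that both $s$ and the length of the list are at most $d/2$.

Take $T=\lfloor d(B-1)/(2s)\rfloor$ translates of the gadget, spaced far apart along a vector parallel to no listed hyperplane. Each query's nearest neighbor is then in its own translate. No hyperplane used for one translate separates two points of another.

Any pattern of misses now needs at most $sT$ hyperplanes, with at most $d/2$ distinct normals. Group them by normal, and split each group into batches of at most $B-1$. This needs at most $sT/(B-1)+d/2\le d$ batches, and each batch uses one direction. Hence at least $cTs\log(2s)$ queries are shattered, which is of order $dB\log(2d)$. $\square$

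### 6.2 Approximate neighbors

The remaining constructions use linearly independent fixed directions and $D>d$. In this setting we can prescribe both the projections and the neighbors.

Suppose we are given finitely many groups, each consisting of one query and some database points, all with prescribed projections. Realize the projections in the span of the $u_j$, and measure height along a unit vector orthogonal to that span. Place the database points of group $i\ge1$ at height $iM^2$, and its query at height $iM^2+M$. Place any further database points at distinct negative heights. For large $M$, the $(1+\epsilon)$-approximate neighbors of each query are exactly the database points of its group. If the group has only one, that point is the nearest neighbor.

The bounds of [1] also cover $\epsilon\text{miss}$. For that quantity the dependence on $n$ cannot be removed.

**Theorem 10.** *Fix linearly independent directions with $D>d\ge2$. Let $B\ge2$, $\epsilon>0$ and $n\ge2dB$. For some database of $n$ points and some query distribution, the functions $\epsilon\text{miss}_f$ satisfy (7) with $V=dB\log(n/(dB))$.*

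*Proof.* Let $s$ be largest with $dBs2^{s-1}\le n$. List the subsets of $[s]$ as $A_1,\dots,A_H$, where $H=2^s$. For $l\in[B-1]$, put $o_l=(H+2)l\,(1,\dots,1)\in\mathbb R^d$.

For each $l$, each $j\in[\lfloor d/2\rfloor]$ and each $a\in[s]$, form a group. Its query projects to $o_l$, and its database points project to

$$o_l+he_{2j-1}+(H+1-h)e_{2j}\qquad\text{for all }h\text{ with }a\in A_h.$$

Pad the database to $n$ points.

For each pair $(l,j)$, choose any $h$. Put boundaries in directions $2j-1$ and $2j$ at offsets $h+\frac12$ and $H+\frac32-h$ from $o_l$, respectively. A point of group $(l,j,a)$ with index $h'$ shares its query's cell exactly when $h'\le h$ and $h'\ge h$. So the query succeeds exactly when $a\in A_h$. The choices for different pairs do not interact. Thus $\lfloor d/2\rfloor(B-1)s\ge cV$ queries are shattered. $\square$

### 6.3 Arbitrary learners

Our last result concerns class (a) with $B=\infty$. It applies to every learner, including randomized learners that know the database.

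**Theorem 11.** *Fix linearly independent directions with $D>d\ge1$. Let $\lambda\ge1$ and $m\ge2\lambda d$, and put*

$$\gamma_0=\sqrt{\frac{\lambda d}{m}\log\frac{m}{\lambda d}}.$$

*There is a database such that, for every learner returning an RCS $\hat f$ with these directions, some query distribution satisfies*

$$\mathrm{OPT}\le\gamma_0\qquad\text{and}\qquad\mathbb E\,P\,\text{cost}_{\hat f}\ge\mathrm{OPT}+c\gamma_0.$$

*Proof.* Put $y=m/(\lambda d)$ and $L=\lceil3/\gamma_0\rceil$. Since $L-1\ge\sqrt{y/\log y}\ge y^{1/4}$, we have $y\le L^2\log(L-1)$. Set

$$K=\lceil16\lambda L\rceil,\qquad\rho=\frac{\lambda}{4K}.$$

Then $L\rho\le1/64$ and $c\gamma_0\le\rho\le\gamma_0$.

**The instance.** For $l\in[K]$, put $o_l=(L+2)l\,(1,\dots,1)$. The database contains $K$ clusters of equal size, with all points of cluster $l$ projecting to $o_l$. For each *slot* $(l,j)\in[K]\times[d]$, create $L+1$ queries, each with its own nearest neighbor:

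- The *anchor* and its neighbor both project to $o_l+Le_j$.
- For $h\in[L]$, *probe* $h$ projects to $o_l+he_j$, and its neighbor projects to $o_l+(h-1)e_j$.

Make the clusters so large that these neighbors form at most a fraction $\rho/(16\lambda)$ of the database. Each cluster then holds a fraction between $1/(2K)$ and $1/K$.

In each slot, independently choose one probe uniformly at random and call it *hidden*. To draw a query, pick a slot uniformly. Within the slot, the hidden probe has probability zero and every other probe has probability $\rho$. The anchor has the remaining probability, which exceeds $1/2$.

**A good structure.** In every direction, put boundaries at $(L+2)l-1$ for $2\le l\le K$. For each slot $(l,j)$, also put a boundary in direction $j$ between the hidden probe and its neighbor. No query of positive probability is missed. The cell of an anchor contains no cluster, and the cell of a probe contains at most one. Hence

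$$\mathrm{OPT}\le L\rho\cdot\frac\lambda K+\frac\rho{16}\le\frac\rho8.$$

**Any learner.** Say an RCS *solves* a slot if the hidden probe is the one and only probe of that slot separated from its neighbor. An unsolved slot has conditional expected cost at least $\rho$. Indeed, if a non-hidden probe is separated from its neighbor, it contributes $\rho$ to the miss rate. If no probe is separated, the anchor shares a cell with cluster $l$ and contributes at least $\frac12\cdot\frac\lambda{2K}=\rho$.

Fix a slot, and let $Y$ count its non-hidden probes that are absent from the sample. Since $2m\rho/(Kd)\le y/L^2\le\log(L-1)$,

$$\mathbb EY=(L-1)\Big(1-\frac\rho{Kd}\Big)^m\ge(L-1)e^{-2m\rho/(Kd)}\ge1.$$

The absences of two such probes are negatively correlated, so $\mathbb EY^2\le\mathbb EY+(\mathbb EY)^2$. By Cauchy–Schwarz, $\Pr[Y\ge1]\ge1/2$.

Given the sample, the hidden probe is uniform among the $Y+1$ absent probes. The learner therefore leaves the slot unsolved with probability at least $1/4$. Averaged over the choice of hidden probes, its expected cost is at least $\rho/4$. For some choice, the expected excess is thus at least $\rho/8$. $\square$

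Take $\delta=m^{-2}$ in Theorem 8. Since the cost is at most $1+\lambda$, that theorem then also bounds the expected excess. When $m\ge(\lambda d)^2$ and $\gamma\le1/2$, the quantities $\gamma$ and $\gamma_0$ have the same order. So among instances with $\mathrm{OPT}\le\gamma$, the minimax excess cost is

$$\Theta\Big(\sqrt{\lambda d\log m/m}\Big).$$

Among all instances with $\mathrm{OPT}\le2$, the two bounds differ by a factor $O(\log(1/\gamma))$.

## 7 Conclusion

We have determined, up to constant factors, how fast the size and miss rates of rectilinear cell structures converge. We have also shown that learning is easier than uniform convergence suggests. Once size is part of the objective, the price $\lambda$ placed on it bounds the number of queries needed, however many cells the competing structures have.

Three questions remain. We do not know whether the factor $\log(2+\mathrm{OPT}/\gamma)$ in Theorem 8 is necessary. Our lower bound for arbitrary learners covers only fixed directions. Finally, the guarantees are statistical, and it would be useful to know how closely an efficient learner can approach them.
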